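\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}
\allowdisplaybreaks

\title{What If, and Nothing Else:\\ Private Counterfactual Retrieval With Minimum Leakage at Almost Linear Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counterfactual explanation points a rejected applicant to a similar sample that is accepted. In private counterfactual retrieval (PCR), the applicant finds the nearest of $M$ accepted samples, stored on non-colluding servers, while hiding their own $d$ features. The two-server schemes of Meel, Nomeir, Dissanayake, Dutta and Ulukus exchange about $2(d+M)$ symbols of a field of size $q$, and can leak $\Omega(M)$ bits of the database. Generic secure computation removes the unnecessary leakage, but multiplies the download by about $\min\{M,q\}$. In this work, we show that this polynomial overhead can be avoided. First, for $q$ up to quasi-polynomial in $M$, we give a single-round, two-server scheme with zero error and perfect user privacy, in which the user learns the nearest index and nothing else. It uploads $2(d+1)$ symbols, downloads $M^{1+o(1)}$ bits, and runs in almost linear time. Second, we show that its leakage is exactly the minimum possible, and that its communication is optimal up to a factor $M^{o(1)}$ when $d\geq M^{1-o(1)}$. Third, we obtain the same privacy and download with immutable features and private actionability weights, using two servers where the earlier schemes use three or four. The main ingredient is a permutation branching program of length $M^{1+o(1)}$ and width $M^{o(1)}$ for the minimum of $M$ numbers.
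\end{abstract}

\section{Introduction}
An applicant who is turned down by an automated decision system usually wants to know what would have led to acceptance. A counterfactual explanation \cite{wachter} answers this with a nearby accepted input, and a natural choice is the nearest record in the institution's database of accepted samples. Both sides of this exchange hold sensitive data. The applicant's features are personal, and the records in the database describe other people.

Meel et al.\ \cite{source}, extending \cite{pcr,ipcr}, formalized this task as private counterfactual retrieval (PCR). For $M$ samples in $\{0,\ldots,R\}^d$, they find the exact nearest index from two servers, with perfect user privacy, using $2(d+M)$ symbols of $\F_q$, $q>R^2d$ \cite[Theorem~2]{source}. Their stated objective is to make the leakage about the database as small as possible. Their baseline scheme shows the user all $M$ distances, and their two refinements show all differences of distances, or perturbed copies of all distances \cite[Theorems~3 and 4]{source}. The index itself has only $\log M$ bits. We show that the leakage can be lowered to its exact minimum with almost no increase in communication.

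\paragraph{Related Works:}
PCR uses the replicated storage of private information retrieval (PIR) \cite{cgks} and the server-side common randomness of symmetric PIR (SPIR) \cite{gikm}. Private search for an approximate nearest neighbor is studied under computational assumptions in \cite{sld}, and information-theoretically, without database privacy, in \cite{vcc}. Secure protocols for the maximum of many numbers, such as those in \cite{tassa}, rely on interaction, which is not available in a single round of PCR.

Although it is not stated in those works, minimum leakage follows from existing general tools in two ways. The first is to use a private simultaneous messages (PSM) protocol \cite{fkn,ik}. The servers hold additive shares of the distances, and any formula on these shares can be evaluated privately at a cost close to its size \cite{barrington,kilian,cleve}. The formulas that we know for the minimum either compare all pairs of samples or try all $q$ values of the distance. The download is then about $M\min\{M,q\}$, which is quadratic in $M$ once $R^2d\geq M$. The second way is to tabulate the answer for each of the $(R+1)^d$ possible users and run SPIR on the table. With the recent protocol of Ball, Podolskii and Prior \cite[Theorem~26]{bpp}, this costs $2^{O(\log^2(d\log(R+1)))}\log M$ bits. The bound is very good for small $d$, but it is superpolynomial in $M$ when $d=M^{\Omega(1)}$, and the table has exponential size. Reference \cite{bpp} also gives a PSM protocol of quasi-polynomial size for every function, and one of almost linear size for symmetric functions of bits. We are not aware of an earlier PSM protocol of size $M^{2-\Omega(1)}$ for the minimum of $M$ numbers from a range of size $q\geq M$.

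Our construction borrows from space-bounded computation. Register programs that restore their work space go back to Barrington \cite{barrington} and Ben-Or and Cleve \cite{boc}, and are the basis of catalytic computation \cite{catalytic}. Removing the unknown contents of a register by interpolation is the idea of Cook and Mertz \cite{cookmertz}; see also \cite{goldreich}. Comparing two numbers through a search for their first differing bit is standard in communication complexity \cite{nisan}. We turn programs into private protocols by Kilian's randomization \cite{kilian}, as in \cite{fkn}. A connection in the other direction, from PIR to catalytic algorithms, appears in \cite{hpr}. What is new here is a tournament that these tools evaluate in almost linear length with $o(\log M)$ bits of memory.

\paragraph{Our Contributions:}
Throughout, $q$ is at most quasi-polynomial in $M$.
\begin{itemize}
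\item We propose Tournament-PCR, a two-server, single-round scheme with zero error, perfect user privacy, and no leakage beyond the index. It uploads $2(d+1)$ symbols and downloads $M^{1+o(1)}$ bits (Theorem~\ref{thm:main}). It rests on a perfectly secure PSM protocol of almost linear size for the position of a minimum (Lemma~\ref{lem:select}).
\item We give simple converses (Theorem~\ref{thm:converse}). The leakage is always optimal, and the communication is optimal up to a factor $M^{o(1)}$ when $d\geq M^{1-o(1)}$. For instance, at $d=M$ the cost of PCR with minimum leakage is $M^{1+o(1)}$ bits, whereas the better of the two approaches above gives $M^{2+o(1)}$.
\item We extend the scheme to immutable features (Theorem~\ref{thm:ipcr}) and to actionability weights (Theorem~\ref{thm:plus}). Two servers and one round suffice in every case, while the corresponding schemes in \cite[Theorems~5--8]{source} use three or four servers.
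\end{itemize}

Section~\ref{sec:form} sets up the problem. Sections~\ref{sec:pcr}, \ref{sec:ipcr} and \ref{sec:act} treat the basic setting, immutable features and actionability, in this order. Section~\ref{sec:concl} lists the questions that remain open.

\paragraph{Notations:}
We write $[n]=\{1,\ldots,n\}$ and $[0:n]=\{0,\ldots,n\}$. Logarithms are to base $2$. The ring of integers modulo $q$ is $\Z_q$, and the field of prime order $p$ is $\F_p$. Residues are identified with their least non-negative representatives. The symbol $\circ$ is the element-wise product, and $\ind{\cdot}$ is the indicator. Asymptotic statements are for $M\to\infty$, and
\begin{align}
\epsilon_M=\frac{\log\log\log M}{\log\log M}.
\end{align}

\section{Problem Formulation}\label{sec:form}
We use the model of \cite{source}. Each of $N$ non-colluding, non-communicating servers stores the database $\mathcal{D}=(y_1,\ldots,y_M)$, where $y_i\in[0:R]^d$ and $R\geq1$. The user holds $x\in[0:R]^d$. The servers share randomness $Z'$ that is unknown to the user. This randomness, the user's private randomness, and the pair $(x,\mathcal{D})$ are mutually independent. The distribution of $(x,\mathcal{D})$ is arbitrary.

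\paragraph{PCR setting:}
Let $d_i(x)=\|y_i-x\|^2$. The desired index is
\begin{align}
\theta^*=\arg\min_{i\in[M]}d_i(x),
\end{align}
where, here and below, ties go to the smallest index. The user sends a query $Q_n$ to server $n$, which returns an answer $A_n$ computed from $(\mathcal{D},Q_n,Z')$. All messages have fixed lengths. Decoding must succeed for every input and every value of the randomness. The two constraints and the quantity to be minimized are
\begin{align}
&\text{[Decodability]} && H(\theta^*\mid Q_{[N]},A_{[N]},x)=0,\label{eq:dec}\\
&\text{[User Privacy]} && I(x,\theta^*;Q_n,A_n\mid\mathcal{D})=0,\quad n\in[N],\label{eq:priv}\\
&\text{[Database Leakage]} && I(\mathcal{D};Q_{[N]},A_{[N]}\mid x).\label{eq:leak}
\end{align}

\paragraph{I-PCR setting:}
The user also holds a private set $\mathcal{I}\subseteq[d]$ of at most $F$ immutable features, where $F$ is public. Let $\Theta$ be the set of indices $i$ for which $y_i$ agrees with $x$ on $\mathcal{I}$. The desired output is $\theta^*_{\mathcal{I}}=\arg\min_{i\in\Theta}d_i(x)$, and we set $\theta^*_{\mathcal{I}}=M+1$ if $\Theta$ is empty. In \eqref{eq:dec}--\eqref{eq:leak}, $x$ is replaced by $(x,\mathcal{I})$, and $\theta^*$ by $\theta^*_{\mathcal{I}}$.

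Table~\ref{tab} compares the schemes for the PCR setting.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Scheme ($N=2$) & Communication in bits & The user learns\\
\hline
Baseline PCR \cite{source} & $2(d+M)\log q$ & all distances\\
Diff-PCR \cite{source}, $q>2R^2d$ & $2(d+M-1)\log q$ & all differences\\
Mask-PCR \cite{source} & $2(d+M)\log q$ & perturbed distances\\
\hline
PSM for formulas \cite{fkn,cleve} & $2(d+1)\log q+M^{1+o(1)}\min\{M,q\}$ & $\theta^*$ only\\
SPIR \cite{bpp} on a table & $2^{O(\log^2(d\log(R+1)))}\log M$ & $\theta^*$ only\\
\hline
Tournament-PCR & $2(d+1)\log q+M^{1+o(1)}$ & $\theta^*$ only\\
\hline
\end{tabular}
\caption{Single-round schemes for $q>R^2d$ and $\log q\leq(\log M)^{O(1)}$. The two middle rows are our own applications of the cited tools.}
\label{tab}
\end{table}

Our schemes are built from the following objects. Suppose that server $n\in\{1,2\}$ holds an input $a_n$.

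\begin{definition}[Register program]
The memory consists of $m$ registers, each holding an element of $\F_p$. An instruction is a permutation of $\F_p^m$ that is assigned to one server and is determined by that server's input. A program of length $T$ is a sequence of $T$ instructions. Its length and the assignment to servers do not depend on the inputs. A program \emph{adds} a vector $u=u(a_1,a_2)$ if, for all inputs and all initial contents of the memory, its net effect is to add the coordinates of $u$ to designated distinct registers and to leave all other registers unchanged.
\end{definition}

Instructions that depend on neither input are assigned to server~1. We use three immediate facts. By renaming the registers, $u$ can be added to any distinct registers with the same length. Running the inverse instructions in reverse order subtracts $u$. Running programs for $u$ and $u'$ in turn, with disjoint targets, adds $(u,u')$. A program may disturb every register while it runs. Only its net effect matters to a program that calls it, so all levels of a recursion can share the same memory.

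\begin{theorem}[Kilian's randomization \cite{kilian}]\label{thm:kilian}
Let $\pi_1,\ldots,\pi_T$ be elements of a finite group. Let $\sigma_1,\ldots,\sigma_{T-1}$ be independent and uniform in the group, and let $\sigma_0$ and $\sigma_T$ be the identity. Put $B_t=\sigma_t\pi_t\sigma_{t-1}^{-1}$. Then $(B_1,\ldots,B_T)$ is uniform over the tuples that satisfy $B_T\cdots B_1=\pi_T\cdots\pi_1$.
\end{theorem}

Indeed, the product telescopes, and $(\sigma_1,\ldots,\sigma_{T-1})\mapsto(B_1,\ldots,B_{T-1})$ is a bijection.

\section{PCR Scheme}\label{sec:pcr}
We fix a constant $C\geq1$. The constants in $O(\cdot)$ depend only on $C$.

\subsection{Tournament-PCR}

\begin{theorem}\label{thm:main}
Let $q>R^2d$ be an integer with $\log q\leq(\log M)^C$. There is a single-round scheme with $N=2$ servers that retrieves $\theta^*$ with zero error and perfect user privacy, and whose database leakage equals $H(\theta^*\mid x)$ for every distribution of $(x,\mathcal{D})$. Its upload cost is $2(d+1)$ symbols of $\Z_q$, and its download cost is $M^{1+O(\epsilon_M)}$ bits.
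\end{theorem}

The answers are produced by the following protocol.

\begin{lemma}[Private selection]\label{lem:select}
Let $q\geq2$ and $\log q\leq(\log M)^C$. Suppose that server $n\in\{1,2\}$ holds $a_n\in\Z_q^M$, and put
\begin{align}
s_i=\big(a_1(i)+a_2(i)\big)\bmod q,\qquad \theta=\arg\min_{i\in[M]}s_i .
\end{align}
Using common randomness, each server can compute one message of $M^{1+O(\epsilon_M)}$ bits from its own input, such that the two messages always determine $\theta$, and their joint distribution depends on $(a_1,a_2)$ only through $\theta$.
\end{lemma}

The scheme is as follows. The user draws $Z$ uniformly from $\Z_q^{d+1}$ and sends
\begin{align}\label{eq:queries}
Q_1=Z,\qquad Q_2=\big(x,\|x\|^2\big)-Z .
\end{align}
With $\psi_i=(-2y_i,1)$, the servers compute, modulo $q$,
\begin{align}\label{eq:shares}
a_1(i)=\psi_i^TQ_1+\|y_i\|^2,\qquad a_2(i)=\psi_i^TQ_2,\qquad i\in[M],
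\end{align}
and answer with the messages of Lemma~\ref{lem:select}. Since $0\leq d_i(x)\leq R^2d<q$, we have $s_i=d_i(x)$, so the user decodes $\theta=\theta^*$. For each $n$, the pair $(Q_n,Z')$ is independent of $(x,\mathcal{D})$, and $A_n$ is a function of $(\mathcal{D},Q_n,Z')$. This gives \eqref{eq:priv}. We prove Lemma~\ref{lem:select} in Sections~\ref{sec:update}--\ref{sec:full} and compute the leakage in Section~\ref{sec:leak}, which completes the proof of Theorem~\ref{thm:main}.

We first explain the difficulty. By Theorem~\ref{thm:kilian}, a program of length $T$ with $W$ memory states can be evaluated privately with about $TW\log W$ bits. We therefore need $T=M^{1+o(1)}$ and $W=M^{o(1)}$. Such a memory cannot hold an index in $[M]$, and if $q\geq M$ it cannot hold a distance either. We run a tournament of fan-in about $(\log M)^{1/4}$ and cut it into stages. Within a stage, a contestant is represented by a short pointer to one of the entrants of that stage. Each match reruns the programs for its contestants' pointers only $(\log\log M)^{O(1)}$ times, which is small compared with the fan-in. Reading the entrants bit by bit costs a much larger factor, $(\log M)^{O(1)}$, but this factor compounds only once per stage.

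\subsection{Updating a Short State}\label{sec:update}
Let $p>128$ be prime and let $r\geq2$. Set
\begin{align}\label{eq:mem}
\beta=\lceil\log p\rceil,\qquad m=(\beta+2)r+2,\qquad \gamma=250\beta .
\end{align}
All programs below act on $\F_p^m$. Vectors with fewer than $r$ coordinates are padded with zeros. We call a function $g:\F_p^r\to\F_p$ \emph{local} if it is a sum of functions, each depending on at most two coordinates.

\begin{lemma}[Update]\label{lem:update}
Let $T,T_0\geq1$, and let $\mathcal{J}$ be a finite, possibly empty, set. Suppose that $u\in\F_p^r$ is added by a program of length at most $T$, and that each scalar $v_j(b)$, $j\in\mathcal{J}$, $b\in[\ell]$, is added by a program of length at most $T_0$. Let $z\in\F_p^r$ have the coordinates
\begin{align}\label{eq:update}
z_e=g_e(u)+\sum_{b\in[\ell]}g_{e,b}(u)\Big(\sum_{j\in\mathcal{J}}g_{e,b,j}(u)\,v_j(b)\Big)^2,\qquad e\in[r],
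\end{align}
where the functions $g_e$, $g_{e,b}$, $g_{e,b,j}$ are local and do not depend on the inputs. Then $z$ is added by a program of length at most $\gamma\,(T+r\ell|\mathcal{J}|T_0)$.
\end{lemma}

The proof is in Appendix~\ref{app:update}. The important feature is that $T$ is multiplied only by $O(\log p)$, however many terms of \eqref{eq:update} involve $u$.

\subsection{One Stage of the Tournament}\label{sec:stage}
Let $k\geq2$, $h\geq1$ and $\rho\geq1$ be integers, and take
\begin{align}\label{eq:stagepar}
K=k^h,\qquad \ell=k^\rho,\qquad r=k^3,\qquad p>\max\{K,\ell,128\}.
\end{align}
Binary strings are ordered lexicographically.

\begin{lemma}[One stage]\label{lem:stage}
Let $v_1,\ldots,v_K\in\{0,1\}^\ell$ be functions of the inputs that are distinct for every input. Suppose that each bit $v_j(b)$ is added by a program of length at most $T_0$, where $T_0\geq1$. Then each bit of $\min_jv_j$ is added by a program of length at most $\Gamma KT_0$, where
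\begin{align}\label{eq:Gamma}
\Gamma=r\ell\,(2\gamma)^{(2\rho+2)h+1}.
\end{align}
\end{lemma}

\begin{Proof}
Place $1,\ldots,K$ at the leaves of a complete $k$-ary tree of height $h$. The \emph{pointer} of a node is the leaf $j$ below it with the smallest $v_j$, regarded as an element of $\F_p$. We show by induction on $\eta$ that the pointer of a node of height $\eta$ is added by a program of length at most
\begin{align}\label{eq:ind}
P_\eta=(2\gamma)^{(2\rho+2)\eta}\,k^\eta\,r\ell T_0 .
\end{align}
The pointer of a leaf is a constant and takes one instruction.

Consider a node of height $\eta\geq1$. Let $\mathcal{J}$ be its set of $k^\eta$ leaves, and let $j_1,\ldots,j_k$ be the pointers of its children. For $c\neq c'$ in $[k]$, let $\lambda_{cc'}$ be the length of the longest common prefix of $v_{j_c}$ and $v_{j_{c'}}$. The strings are distinct, so $\lambda_{cc'}<\ell$. We find these lengths one base-$k$ digit at a time, for all pairs together. Define
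\begin{align}
\lambda^{(t)}_{cc'}=k^{\rho-t}\big\lfloor\lambda_{cc'}/k^{\rho-t}\big\rfloor,\qquad t\in[0:\rho],
\end{align}
so that $\lambda^{(0)}_{cc'}=0$ and $\lambda^{(\rho)}_{cc'}=\lambda_{cc'}$. Let $u^{(t)}$ be the vector that lists all $j_c$ and all $\lambda^{(t)}_{cc'}$. The children's programs, run in turn, add $u^{(0)}$ with length at most $kP_{\eta-1}$. We now apply Lemma~\ref{lem:update} repeatedly.

\emph{Measuring.} For $t\in[\rho]$, keep the coordinates of $u^{(t-1)}$ and append, for $c\neq c'$ and $f\in[k-1]$,
\begin{align}\label{eq:measure}
E_{cc'f}=\sum_{b\in[\ell]}\ind{b\leq\lambda^{(t-1)}_{cc'}+fk^{\rho-t}}\Big(\sum_{j\in\mathcal{J}}\big(\ind{j_c=j}-\ind{j_{c'}=j}\big)v_j(b)\Big)^2 .
\end{align}
This has the form \eqref{eq:update}, and the new vector has $k+k(k-1)+k(k-1)^2\leq r$ coordinates. The inner sum is $v_{j_c}(b)-v_{j_{c'}}(b)$. Hence $E_{cc'f}$ is the Hamming distance between the two prefixes of length $\lambda^{(t-1)}_{cc'}+fk^{\rho-t}$. Since $\ell<p$, it vanishes in $\F_p$ exactly when $fk^{\rho-t}\leq\lambda_{cc'}-\lambda^{(t-1)}_{cc'}$.

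\emph{Advancing.} We have $0\leq\lambda_{cc'}-\lambda^{(t-1)}_{cc'}<k^{\rho-t+1}$, and therefore
\begin{align}\label{eq:advance}
\lambda^{(t)}_{cc'}=\lambda^{(t-1)}_{cc'}+k^{\rho-t}\sum_{f\in[k-1]}\ind{E_{cc'f}=0}.
\end{align}
This is a local function, so one more update gives $u^{(t)}$. After $2\rho$ updates in total, we have a program for $u^{(\rho)}$.

\emph{Counting defeats.} Keep $j_1,\ldots,j_k$ and compute, for $c\in[k]$,
\begin{align}\label{eq:count}
D_c=\sum_{b\in[\ell]}\Big(\sum_{c'\neq c}\ind{\lambda_{cc'}=b-1}\Big)\Big(\sum_{j\in\mathcal{J}}\ind{j_c=j}v_j(b)\Big)^2=\sum_{c'\neq c}v_{j_c}(\lambda_{cc'}+1).
\end{align}
This again has the form \eqref{eq:update}. The term for $c'$ on the right is $1$ if $v_{j_{c'}}<v_{j_c}$, and $0$ otherwise. Since $k<p$, we get $D_c=0$ exactly for the child with the smallest string.

\emph{Selecting.} The pointer of the node is the local function $\sum_{c\in[k]}j_c\ind{D_c=0}$, which takes one last update.

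We have used $2\rho+2$ updates. The initial bound $kP_{\eta-1}$ is at least $r\ell|\mathcal{J}|T_0$, so each update multiplies the current bound by at most $2\gamma$. The length is thus at most $(2\gamma)^{2\rho+2}kP_{\eta-1}=P_\eta$, which proves \eqref{eq:ind}.

Finally, let $j^*$ be the pointer of the root. Bit $b$ of the minimum equals $\big(\sum_{j\in[K]}\ind{j^*=j}v_j(b)\big)^2$. One further update adds it, with length at most $2\gamma P_h=\Gamma KT_0$.
\end{Proof}

\subsection{The Full Tournament}\label{sec:full}
We now prove Lemma~\ref{lem:select}. Put $\mu=\log\log M$, so that $\epsilon_M=(\log\mu)/\mu$, and choose
\begin{align}
k=\big\lceil(\log M)^{1/4}\big\rceil,\qquad h=\lceil\mu\rceil,\qquad K=k^h,\qquad S=\Big\lceil\frac{\log M}{\log K}\Big\rceil,\qquad M'=K^S .
\end{align}
Then $M\leq M'<KM$. Let $\rho$ be the least integer with $k^\rho\geq\lceil\log q\rceil+\lceil\log M'\rceil$. Take $\ell$ and $r$ as in \eqref{eq:stagepar}, and let $p$ be the least prime allowed there. By the bound on $q$ and Bertrand's postulate,
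\begin{align}\label{eq:sizes}
\log K=\Theta(\mu^2),\qquad S=O\Big(\frac{\log M}{\mu^2}\Big),\qquad \rho=O(1),\qquad \beta=O(\mu^2).
\end{align}
In particular, $\log\gamma=O(\log\mu)$ and $\log(r\ell)=O(\mu)$, so \eqref{eq:Gamma} gives $\log\Gamma=O(\mu\log\mu)$.

Set $s_i=q-1$ for $M<i\leq M'$. The \emph{key} of $i\in[M']$ is the $\ell$-bit string formed by $s_i$ in $\lceil\log q\rceil$ bits, then $i-1$ in $\lceil\log M'\rceil$ bits, then zeros. Both numbers are written with the most significant bit first. The keys are distinct, and the smallest key is that of $\theta$.

Each bit of a key is either a constant or a bit of $(a_1(i)+a_2(i))\bmod q$. The latter is obtained by computing $a_1(i)+a_2(i)$ and $a_1(i)+a_2(i)-q$, and choosing between them by the sign of the second. With carry-lookahead adders \cite{lf}, this is a Boolean circuit of fan-in two and depth $O(1+\log\log q)=O(\mu)$. A constant, or an input bit of this circuit, is added by one instruction. A gate is a local function of its two inputs, so Lemma~\ref{lem:update} with $\mathcal{J}=\emptyset$ multiplies the length by at most $2\gamma$ per layer. Hence every bit of every key is added by a program of length at most $T_0=2^{O(\mu\log\mu)}$.

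Divide the keys into groups of $K$ and apply Lemma~\ref{lem:stage} to each group. The minima of the groups are again distinct, so the step can be repeated on the same memory. After $S$ stages, each bit of the smallest key is added by a program of length at most
\begin{align}\label{eq:length}
T=(\Gamma K)^ST_0\leq M\cdot KT_0\cdot 2^{O(S\mu\log\mu)}=M^{1+O(\epsilon_M)} .
\end{align}
The number $W=p^m$ of memory states satisfies
\begin{align}\label{eq:width}
\log W=O(k^3\beta^2)=O\big((\log M)^{3/4}\mu^4\big)=o(\epsilon_M\log M).
\end{align}

The servers use only the $\lceil\log M'\rceil$ programs for the bits of $\theta-1$. To each of these they apply Theorem~\ref{thm:kilian} in the group of permutations of $\F_p^m$, with fresh common randomness. The server to which instruction $\pi_t$ is assigned sends the table of $B_t$. The product of the permutations sent for one program is the translation of the first register by the corresponding bit of $\theta-1$. The user applies this product to the zero vector and reads off the bit. By Theorem~\ref{thm:kilian}, the distribution of these permutations depends only on the product, hence only on the bit. The programs are randomized independently, so the joint distribution of all messages depends only on $\theta$. Their total size is at most
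\begin{align}\label{eq:total}
\lceil\log M'\rceil\cdot T\cdot W\lceil\log W\rceil=M^{1+O(\epsilon_M)}
\end{align}
bits. This proves Lemma~\ref{lem:select}.

\paragraph{Communication Cost:}
The queries \eqref{eq:queries} consist of $2(d+1)$ symbols of $\Z_q$. Both the download and the common randomness are bounded by \eqref{eq:total}. If $d\geq M^{1+\Omega(1)}$, the total is $1+o(1)$ times the cost of Baseline PCR.

\paragraph{Computation Complexity:}
Forming the queries takes $O(d)$ operations in $\Z_q$, and \eqref{eq:shares} takes $O(Md)$ at each server. The programs are given by an explicit recursion, and each of their instructions can be tabulated in time $W^{O(1)}$; see Appendix~\ref{app:update}. The remaining work of the servers and of the user is therefore $M^{1+O(\epsilon_M)}$ bit operations.

\begin{remark}
The result is asymptotic. Its constants are large and $\epsilon_M$ decays slowly, so we do not claim that the scheme is practical. Also, when $d\log(R+1)\leq2^{o(\sqrt{\log M})}$, SPIR on the table of all answers communicates less than any other scheme in Table~\ref{tab}, although its table has $(R+1)^d$ entries.
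\end{remark}

\subsection{Database Leakage}\label{sec:leak}
Write $V=(Q_{[N]},A_{[N]})$. In any scheme satisfying \eqref{eq:dec}, the index $\theta^*$ is a function of $(x,V)$, and it is also a function of $(x,\mathcal{D})$. Thus,
\begin{align}\label{eq:chain}
I(\mathcal{D};V\mid x)=I(\mathcal{D};\theta^*,V\mid x)=H(\theta^*\mid x)+I(\mathcal{D};V\mid x,\theta^*).
\end{align}
In Tournament-PCR, the distribution of the queries given $(x,\mathcal{D})$ depends only on $x$. By Lemma~\ref{lem:select}, the distribution of the answers given $(x,\mathcal{D},Q_1,Q_2)$ depends only on $\theta^*$. The last term of \eqref{eq:chain} is therefore zero, and Theorem~\ref{thm:main} follows.

\begin{theorem}\label{thm:converse}
Every single-round, zero-error PCR scheme, with any number of servers, has database leakage at least $H(\theta^*\mid x)$ and communicates at least $\lfloor(d-1)/3\rfloor$ bits. Consequently, Tournament-PCR has minimum leakage, and its communication is optimal up to a factor $M^{o(1)}$ when $d\geq M^{1-o(1)}$.
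\end{theorem}

The leakage bound is immediate from \eqref{eq:chain}. The communication bound is a standard fooling-set argument, given in Appendix~\ref{app:converse}.

\begin{remark}
Suppose that the samples are independent, uniform on $[0:R]^d$, and independent of $x$. Given $x$, no value of $d_1(x)$ has probability above $2/3$, so $H(d_1(x)\mid x)\geq\log(3/2)$. Baseline PCR then leaks at least $M\log(3/2)$ bits. Diff-PCR leaks at least $(M-1)\log(3/2)$ bits, because the differences together with $d_1(x)$ determine all distances. Tournament-PCR leaks at most $\log M$ bits.
\end{remark}

\begin{remark}
Lemma~\ref{lem:select} holds for all $a_1,a_2\in\Z_q^M$. Hence, even if a dishonest user sends arbitrary queries, the distribution of the answers depends on the database only through a single element of $[M]$.
\end{remark}

\section{I-PCR Scheme}\label{sec:ipcr}

\begin{theorem}\label{thm:ipcr}
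Let $L=R^2d+1$, let $q>F(L-1)R^2+R^2d$, and suppose that $\log q\leq(\log M)^C$. There is a single-round scheme with $N=2$ servers that retrieves $\theta^*_{\mathcal{I}}$ with zero error and perfect user privacy, and has the minimum database leakage $H(\theta^*_{\mathcal{I}}\mid x,\mathcal{I})$. It uploads $2(2d+1)$ symbols of $\Z_q$ and downloads $M^{1+O(\epsilon_M)}$ bits.
\end{theorem}

As in the single-phase scheme of \cite{source}, the user penalizes any change of an immutable feature. Let $w(j)=L$ for $j\in\mathcal{I}$ and $w(j)=1$ otherwise. We write the weighted distance as an inner product,
\begin{align}\label{eq:weighted}
s_i=\sum_{j\in[d]}w(j)\big(y_i(j)-x(j)\big)^2=\psi_i^T\phi,
\end{align}
where
\begin{align}
\phi=\big(w,\;w\circ x,\;x^T(w\circ x)\big),\qquad \psi_i=\big(y_i\circ y_i,\;-2y_i,\;1\big).
\end{align}
The user draws $Z$ uniformly from $\Z_q^{2d+1}$ and sends $Q_1=Z$ and $Q_2=\phi-Z$. Server $n$ sets $a_n(i)=\psi_i^TQ_n$ for $i\in[M]$. The servers append $a_1(M+1)=L-1$ and $a_2(M+1)=0$, and run Lemma~\ref{lem:select} on these $M+1$ entries.

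The bound on $q$ places all $M+1$ scores in $[0:q-1]$. For $i\in\Theta$, we have $s_i=d_i(x)\leq L-1$. For $i\in[M]\setminus\Theta$, we have $s_i\geq L$. Since ties go to the smallest index, entry $M+1$ is selected exactly when $\Theta$ is empty, and otherwise the nearest sample in $\Theta$ is selected. The output is therefore $\theta^*_{\mathcal{I}}$. Each query is uniform and independent of $(x,\mathcal{I},\mathcal{D})$, which gives user privacy as before. The value of the leakage and its minimality follow from \eqref{eq:chain}, with $(x,\mathcal{I})$ in place of $x$. This proves Theorem~\ref{thm:ipcr}.

\begin{remark}
Both I-PCR schemes of \cite{source} use three servers and reveal the whole set $\Theta$. Here, the user learns only whether $\Theta$ is empty and, if it is not, the index of its nearest member.
\end{remark}

\section{Incorporating User-Actionability}\label{sec:act}
In the PCR+ and I-PCR+ settings of \cite{source}, the user gives each mutable feature $j$ a private weight $w(j)\in[L_1]$. The index $\theta^*_{\mathcal{I}}$ now minimizes the weighted distance over $\Theta$, and $w$ joins $(x,\mathcal{I})$ in the definitions. PCR+ is the case $F=0$.

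\begin{theorem}\label{thm:plus}
Let $L=R^2L_1d+1$, let $q>F(L-1)R^2+R^2L_1d$, and suppose that $\log q\leq(\log M)^C$. Then PCR+ and I-PCR+ have single-round schemes with $N=2$ servers, zero error, perfect user privacy, and the minimum database leakage $H(\theta^*_{\mathcal{I}}\mid x,\mathcal{I},w)$. They upload $2(2d+1)$ symbols of $\Z_q$ and download $M^{1+O(\epsilon_M)}$ bits.
\end{theorem}

To prove this, run the scheme of Section~\ref{sec:ipcr} with the new value of $L$, using the user's weights outside $\mathcal{I}$ and the weight $L$ on $\mathcal{I}$. For $i\in\Theta$, the score \eqref{eq:weighted} is the weighted distance, which is at most $R^2L_1d=L-1$. For $i\in[M]\setminus\Theta$, it is at least $L$. Every score is at most $F(L-1)R^2+R^2L_1d<q$. These are the only properties of the scores that were used, so the same argument applies.

\section{Conclusion}\label{sec:concl}
We showed that two servers can deliver the exact counterfactual index in one round, with perfect user privacy and the least possible database leakage, at a cost within a factor $M^{o(1)}$ of the scheme that reveals every distance. The same holds with immutable features and actionability weights. We do not know whether this factor can be made polylogarithmic, or whether the mild bound on $q$ can be removed. The optimal communication is also open when $d$ is polynomially smaller than $M$, where our converse does not match the scheme.

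\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:update}}\label{app:update}
\begin{Proof}
Divide the memory into blocks $\mathsf{U}$ and $\mathsf{O}$ of $r$ registers each, a block $\mathsf{D}$ of $r\beta$ registers, and two single registers $\mathsf{X}_1$ and $\mathsf{X}_2$. We will add $z$ to $\mathsf{O}$. Let $\tau$ and $\xi$ be the arbitrary initial contents of $\mathsf{U}$ and $\mathsf{D}$. Adding to one block any fixed function of the other blocks is a permutation of the memory, and so is multiplying a block by a non-zero constant. Each of these counts as one instruction.

\paragraph{Step 1: Loading signed digits.}
Let $\mathrm{bin}:\F_p^r\to\{0,1\}^{r\beta}$ list the binary digits of every coordinate. The program $\mathsf{Load}$ is
\begin{align}
\mathsf{D}\me\mathrm{bin}(\mathsf{U});\qquad \mathsf{U}\pe u;\qquad \mathsf{D}\pe\mathrm{bin}(\mathsf{U});\qquad \mathsf{U}\me u .
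\end{align}
It has length at most $2T+2$. When $\mathsf{U}$ holds $\tau$, its only net effect is to add to $\mathsf{D}$ the vector
\begin{align}
\delta=\mathrm{bin}(\tau+u)-\mathrm{bin}(\tau)\in\{-1,0,1\}^{r\beta}.
\end{align}
This vector depends on $\tau$, but for every $\tau$ it satisfies
\begin{align}\label{eq:digits}
u_e=\sum_{i=0}^{\beta-1}2^i\delta_{e,i}\quad\text{in }\F_p,\qquad e\in[r].
\end{align}

\paragraph{Step 2: Passing to polynomials.}
By \eqref{eq:digits}, a function of two coordinates of $u$ is a fixed function of $2\beta$ coordinates of $\delta$. Each of these takes three values, so the function agrees with a polynomial of degree at most two in each variable, and of total degree at most $4\beta$. Summing such polynomials, we obtain for every local $g$ a polynomial $\hat g$ of degree at most $4\beta$ with $\hat g(\delta)=g(u)$. The polynomial $\hat g$ depends neither on $\tau$ nor on the inputs. For $\zeta\in\F_p^{r\beta}$, define
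\begin{align}
X_{e,b}(\zeta)=\sum_{j\in\mathcal{J}}\hat g_{e,b,j}(\zeta)v_j(b),\qquad
\hat z_e(\zeta)=\hat g_e(\zeta)+\sum_{b\in[\ell]}\hat g_{e,b}(\zeta)X_{e,b}(\zeta)^2 .
\end{align}
For fixed inputs, $\hat z_e$ has degree at most $12\beta$, and $\hat z(\delta)=z$.

\paragraph{Step 3: Evaluating at the current contents of $\mathsf{D}$.}
For a constant $\kappa\in\F_p$, we build a program $\mathsf{Eval}_\kappa$ whose only net effect is $\mathsf{O}\pe\kappa\hat z(\mathsf{D})$. One instruction adds $\kappa\hat g_e(\mathsf{D})$ to $\mathsf{O}_e$ for all $e$. If $\mathcal{J}$ is empty, we are done. Otherwise, fix $e$ and $b$. The sequence
\begin{align}
\mathsf{X}_1\me\hat g_{e,b,j}(\mathsf{D})\mathsf{X}_2;\quad \mathsf{X}_2\pe v_j(b);\quad \mathsf{X}_1\pe\hat g_{e,b,j}(\mathsf{D})\mathsf{X}_2;\quad \mathsf{X}_2\me v_j(b)
\end{align}
adds $\hat g_{e,b,j}(\mathsf{D})v_j(b)$ to $\mathsf{X}_1$ and restores all other registers. Doing this for every $j\in\mathcal{J}$ gives a program $\mathsf{Acc}$, of length at most $4|\mathcal{J}|T_0$, that adds $X=X_{e,b}(\mathsf{D})$ to $\mathsf{X}_1$. With $G=\kappa\hat g_{e,b}(\mathsf{D})$, run
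\begin{align}
\mathsf{O}_e\me G\mathsf{X}_1^2;\quad \mathsf{Acc};\quad \mathsf{O}_e\pe\tfrac12G\mathsf{X}_1^2;\quad \mathsf{Acc}^{-1};\quad \mathsf{Acc}^{-1};\quad \mathsf{O}_e\pe\tfrac12G\mathsf{X}_1^2;\quad \mathsf{Acc}.
\end{align}
If $\mathsf{X}_1$ initially holds $\chi$, then it is restored, and $\mathsf{O}_e$ increases by
\begin{align}
G\Big(-\chi^2+\tfrac12(\chi+X)^2+\tfrac12(\chi-X)^2\Big)=GX^2 .
\end{align}
This takes at most $16|\mathcal{J}|T_0+3\leq19|\mathcal{J}|T_0$ instructions. Repeating it for all $(e,b)$ completes $\mathsf{Eval}_\kappa$. In either case, its length is at most $1+19r\ell|\mathcal{J}|T_0$, and it never calls the program for $u$.

\paragraph{Step 4: Interpolating.}
This step follows Cook and Mertz \cite{cookmertz}. Since $p>128$, we have $p>12\beta+1$, so the points $\omega\in[12\beta+1]$ are distinct and non-zero in $\F_p$. Let $\kappa_\omega$ be the Lagrange coefficients for which $\sum_\omega\kappa_\omega P(\omega)=P(0)$ for every polynomial $P$ of degree at most $12\beta$. For each $\omega$ in turn, run
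\begin{align}\label{eq:loop}
\mathsf{D}\leftarrow\omega\mathsf{D};\qquad \mathsf{Load};\qquad \mathsf{Eval}_{\kappa_\omega};\qquad \mathsf{Load}^{-1};\qquad \mathsf{D}\leftarrow\omega^{-1}\mathsf{D}.
\end{align}
The block $\mathsf{U}$ holds $\tau$ at the start of each of these five parts, so the same $\delta$ is loaded and removed every time. Thus \eqref{eq:loop} adds $\kappa_\omega\hat z(\delta+\omega\xi)$ to $\mathsf{O}$ and restores all other registers. Each coordinate of $\hat z(\delta+\omega\xi)$ is a polynomial in $\omega$ of degree at most $12\beta$. The total added to $\mathsf{O}$ is therefore
\begin{align}
\sum_{\omega}\kappa_\omega\hat z(\delta+\omega\xi)=\hat z(\delta)=z,
\end{align}
whatever the initial contents of the memory. The length is at most
\begin{align}
(12\beta+1)\big(4T+7+19r\ell|\mathcal{J}|T_0\big)\leq250\beta\,\big(T+r\ell|\mathcal{J}|T_0\big),
\end{align}
as claimed.
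\end{Proof}

Each $\hat g$ above is a sum of at most $r^2$ interpolating polynomials, each on a grid of at most $9^\beta\leq p^4$ points. For the explicit local functions of Section~\ref{sec:pcr}, every instruction can therefore be tabulated in time $W^{O(1)}$, where $W=p^m$.

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
\begin{Proof}
It remains to prove the claims on communication. Let $d'=\lfloor(d-1)/3\rfloor$, which we may assume is positive. For $\alpha,\alpha'\in\{0,1\}^{d'}$, with a bar denoting the bitwise complement, define
\begin{align}
x(\alpha)=\big(\alpha,\bar\alpha,0^{d'},1\big),\qquad y_1(\alpha')=\big(\alpha',\bar\alpha',1^{d'},1\big),
\end{align}
padded with zeros to length $d$. Let $y_2=0$, and fix any $y_3,\ldots,y_M$ supported on the third block. The squared distance from $x(\alpha)$ to $y_1(\alpha')$ is $d'+2\|\alpha-\alpha'\|^2$. Its smallest squared distance to the other samples is $d'+1$. Hence $\theta^*=1$ if and only if $\alpha=\alpha'$.

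Fix all randomness of a zero-error scheme. Suppose that the instances $(\alpha,\alpha)$ and $(\alpha',\alpha')$, with $\alpha\neq\alpha'$, produce the same queries and answers. Then the instance $(\alpha,\alpha')$ produces them too, and the user holding $x(\alpha)$ outputs $1$, which is wrong. There are thus at least $2^{d'}$ transcripts, and the scheme communicates at least $d'$ bits. Finally, $\log q=M^{o(1)}$ in Theorem~\ref{thm:main}, so Tournament-PCR communicates $(d+M)M^{o(1)}$ bits. This is $dM^{o(1)}$ when $d\geq M^{1-o(1)}$.
\end{Proof}

\end{document}
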